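# Large-scale eigenvalue minimization over a Euclidean ball via matrix-vector products: a tight complexity bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many matrix-vector products are needed to minimize, within accuracy $\epsilon$, the largest eigenvalue of a normalized affine family of symmetric $n\times n$ matrices over a Euclidean ball. For sufficiently small $\epsilon$, for $n\ge\epsilon^{-24}$, and with up to $n$ variables, the worst-case number is $\epsilon^{-5/2}\ln n$ up to absolute constant factors. The lower bound applies to all adaptive randomized methods that access the data through products, and it holds even if only the optimal value is required. In this model, therefore, the subgradient method with Lanczos eigenvector computations is optimal, and the $O(\epsilon^{-1})$ iteration bounds of smoothing and Mirror-Prox give no worst-case saving in products. The lower bound extends to $\ell_p$-balls with $1<p<2$, boxes and spectrahedra.

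**Keywords** Semidefinite programming · Information-based complexity · Mirror-Prox method · Lanczos method

**Mathematics Subject Classification** 90C22 · 90C60 · 65F15 · 68Q17

## 1 Introduction

Consider the semidefinite program

$$\mathrm{Opt}=\min_{x\in X}\lambda_{\max}(A[x]),\qquad A[x]=A_0+\sum_{i=1}^N x_iA_i. \tag{1}$$

Here the $A_i$ are symmetric $n\times n$ matrices and, unless stated otherwise, $X$ is the Euclidean unit ball $B\subset\mathbf R^N$. With $\|\cdot\|$ denoting the spectral norm, we normalize the data by

$$\|A_0\|\le1,\qquad \Big\|\sum_{i=1}^N x_iA_i\Big\|\le\|x\|_2\quad\forall x. \tag{2}$$

Lu, Nemirovski and Monteiro [15] motivate their work by comparing two families of first-order methods for such problems. Subgradient and spectral bundle methods [10] use only a few leading eigenvectors per step, but may take order $\epsilon^{-2}$ steps. Mirror-Prox [17] and smoothing [19] take $O(\epsilon^{-1}\sqrt{\ln n})$ steps, each involving a complete eigenvalue decomposition. In [15] these decompositions are made affordable when the matrices have a suitable sparsity pattern.

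Without such a pattern, often the only affordable operation on a large matrix is to multiply it by a vector. This raises the following question:

> Can any of the advantage of the faster methods be retained when the data are accessed only through matrix-vector products?

The benchmark is the subgradient method with eigenvectors computed by the Lanczos algorithm. It uses

$$O(\epsilon^{-2})\times O(\epsilon^{-1/2}\ln n)=O(\epsilon^{-5/2}\ln n) \tag{3}$$

products. Several randomized methods avoid complete decompositions, including randomized Mirror-Prox [2], stochastic smoothing [6] and rank-one sketching [5]. To our knowledge, none of them improves on (3) for the whole class (1)–(2) when $n$ is large.

There are reasons to expect an improvement. The benchmark restarts the Lanczos algorithm at every step, although consecutive matrices are close. Moreover, the $\epsilon^{-2}$ lower bound for black-box convex minimization [18] does not apply to the product model. For diagonal matrices, for example, $\epsilon^{-2/3}$ products suffice up to logarithmic factors [11]. A corresponding lower bound for deterministic methods is given in [13], and [8] treats the analogous question for linear systems.

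Our goal is to show that the answer is nevertheless negative. For small $\epsilon$, for $n\ge\epsilon^{-24}$, and with up to $n$ variables, *the bound (3) is optimal up to an absolute constant factor, even for randomized methods that only estimate* $\mathrm{Opt}$.

The closest earlier work is that of Simchowitz, El Alaoui and Recht [20]. They prove that computing an $r$-dimensional leading eigenspace of a large $d\times d$ matrix requires order $r\ln d/\sqrt{\mathrm{gap}}$ products. We use their spiked-matrix approach and their determinant potential, and we prove the rectangular version that we need.

Two further steps lead to our result. First, we encode $r\approx\epsilon^{-2}$ singular pairs with gap of order $\epsilon$ in the solution of one instance of (1). This gives no bound for estimating the optimal value, which for these instances is essentially known in advance. Second, we add a matrix block that may or may not exclude the solution. We show that a method cannot tell which is the case until its queries correlate substantially with that solution.

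The paper is organized as follows. Section 2 defines the model and records the upper bound. Section 3 develops the main tools, which are bounds on what adaptive observations reveal about Gaussian matrices and tensors. In Sect. 4 we use them to prove the lower bound and extend it to other domains. Section 5 discusses consequences and limitations.

## 2 Matrix-free methods

**Motivation.** A first-order method for (1) needs to apply $A[x]$ to vectors, and to convert vectors into search directions for $x$. We count one operation of each kind as a single unit of work and make all other computation free.

**The oracle.** A *call* specifies $x_0\in\mathbf R$, $x\in\mathbf R^N$ and $u,v\in\mathbf R^n$. The oracle returns

$$\Big(x_0A_0+\sum_{i=1}^Nx_iA_i\Big)v\qquad\text{and}\qquad (u^TA_iv)_{i=1}^N. \tag{4}$$

A *matrix-free method* knows $n,N,X,\epsilon$ and learns the data only through calls. It may be adaptive and randomized, and its rules are arbitrary Borel functions. It must succeed with probability at least $2/3$ on every instance satisfying (2). Its *complexity* is its worst-case number of calls.

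We consider two tasks. The first is to estimate $\mathrm{Opt}$ within $\epsilon$. The second is to find an *$\epsilon$-solution*, that is, a point $x\in X$ with $\lambda_{\max}(A[x])\le\mathrm{Opt}+\epsilon$. The following upper bound is standard.

**Proposition 1** *For $X=B$, $0<\epsilon\le1$ and $n\ge2$, both tasks can be solved with $O(\epsilon^{-5/2}\ln n)$ calls.*

*Proof* Write $f(x)=\lambda_{\max}(A[x])$. For a positive definite matrix, $k$ Lanczos steps from a random start give a unit vector whose Rayleigh quotient approximates the largest eigenvalue with expected relative error $O((\ln n/k)^2)$ [14]. Apply this to $A[x]+3I$, $x\in B$. With $O(\epsilon^{-1/2}\ln n)$ calls we get a unit vector $v$ such that $e=f(x)-v^TA[x]v\ge0$ has mean at most $\epsilon/100$.

The vector $g=(v^TA_iv)_{i=1}^N$ satisfies $\|g\|_2\le1$ and $f(x)-f(y)\le g^T(x-y)+e$ for all $y$. Run $K$ projected steps along these vectors, starting at the origin, with stepsize $K^{-1/2}$. The average iterate $\bar x$ satisfies

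$$\mathbf E f(\bar x)-\mathrm{Opt}\le K^{-1/2}+\epsilon/100.$$

Take $K=\lceil10^4\epsilon^{-2}\rceil$, estimate $f(\bar x)$ by one more Lanczos run, and apply Markov's inequality. □

**Notation.** We write $\|\cdot\|_2$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix, tensor or linear map. The associated inner product is $\langle\cdot,\cdot\rangle$. Singular values are denoted $\sigma_1\ge\sigma_2\ge\cdots$. All projectors are orthogonal, and $P_S$ is the projector onto a subspace $S$.

We use Gaussian concentration and two further standard facts.

1. For $k\ge r$, the singular values of a $k\times r$ standard Gaussian matrix lie within $\sqrt r+h$ of $\sqrt k$, with probability at least $1-2e^{-h^2/2}$ [7].
2. If two Gaussian processes have the same mean function, the one with larger increment variances has the larger expected supremum. This is the Sudakov–Fernique inequality in the form given in [21].

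For unit vectors, $\|y\otimes w-y'\otimes w'\|_2^2\le\|y-y'\|_2^2+\|w-w'\|_2^2$. Thus fact 2 compares a Gaussian bilinear or trilinear form on unit spheres with a sum of independent Gaussian linear forms.

## 3 Information bounds for Gaussian matrices and tensors

### 3.1 Adaptive observations

Let $Z$ be a random element of a Euclidean space. An *observation scheme* is a sequence of projectors

$$0=\Pi_0\preceq\Pi_1\preceq\dots\preceq\Pi_T$$

in which $\Pi_t$ is a function of $\Pi_1Z,\dots,\Pi_{t-1}Z$. Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ observations.

Suppose $Z=\mu+\zeta$, with $\mu$ fixed and $\zeta$ standard Gaussian. By induction on $t$, given $\mathcal F_t$ the unobserved noise $(I-\Pi_t)\zeta$ is standard Gaussian on the range of $I-\Pi_t$. Consequently, the law of the observations has density

$$\Lambda_\mu=\exp\Big\{\langle\Pi_T\mu,Z\rangle-\tfrac12\|\Pi_T\mu\|_2^2\Big\} \tag{5}$$

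with respect to their law for $\mu=0$.

**Lemma 1** *Let $Z=L\theta+z_0+\zeta$, where the linear map $L$ and the vector $z_0$ are fixed, and $\theta,\zeta$ are independent standard Gaussian vectors. Fix an observation scheme, $\eta\in(0,1]$ and $h>0$. For $0\le t<T$, let $P_{t+1}$ be an $\mathcal F_t$-measurable projector of rank at most $h$ in the space of $\theta$. Then, with probability at least $1-(T+1)e^{-h}$,*

$$\|P_{t+1}\theta\|_2^2\le(1+\eta)^2\|\Pi_tL\|_2^2+20h/\eta,\qquad0\le t<T. \tag{6}$$

*Proof* Given $\mathcal F_t$, the vector $\theta$ is Gaussian with covariance $\Sigma_t=(I+L^T\Pi_tL)^{-1}$. Let $m_t$ be its conditional mean, and put $\Gamma_t=I-\Sigma_t$. Then

$$0\preceq\Gamma_t\preceq I,\qquad\mathrm{Tr}\,\Gamma_t\le\|\Pi_tL\|_2^2.$$

The matrix $\Gamma_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the increment $m_t-m_{t-1}$ is centered Gaussian with covariance $\Gamma_t-\Gamma_{t-1}$. Hence $\exp\{g^Tm_t-g^T\Gamma_tg/2\}$ is a martingale for every fixed $g$.

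As in the method of mixtures [1], average over $g\sim\mathcal N(0,\eta I)$. This gives a nonnegative martingale that starts at $1$:

$$\det(I+\eta\Gamma_t)^{-1/2}\exp\Big\{\frac\eta2m_t^T(I+\eta\Gamma_t)^{-1}m_t\Big\}\ \ge\ \exp\Big\{\frac{\eta\|m_t\|_2^2}{2(1+\eta)}-\frac\eta2\mathrm{Tr}\,\Gamma_t\Big\}.$$

With probability at least $1-e^{-h}$ it never exceeds $e^h$. In that case, for all $t$,

$$\|m_t\|_2^2\le(1+\eta)\big(\|\Pi_tL\|_2^2+2h/\eta\big).$$

Since $\Sigma_t\preceq I$, Gaussian concentration gives $\|P_{t+1}(\theta-m_t)\|_2^2\le(\sqrt h+\sqrt{2h})^2\le6h$, except with probability $e^{-h}$ for each $t$. Now (6) follows from

$$\|P_{t+1}\theta\|_2^2\le(1+\eta)\|m_t\|_2^2+(1+\eta^{-1})\|P_{t+1}(\theta-m_t)\|_2^2.\qquad\square$$

### 3.2 A matrix with many weak spikes

Fix integers $r\ge10^4$ and $d\ge r^6$, and set

$$\delta=r^{-1/4}\le0.1,\qquad\lambda=1+\delta.$$

Note that $\delta\ge d^{-1/24}$. In this subsection, asymptotic statements refer to $d\to\infty$ and are uniform in $r$.

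Let $W\in\mathbf R^{d\times d}$ and $U,V\in\mathbf R^{d\times r}$ have independent $\mathcal N(0,1/d)$ entries. Define

$$C=W+\lambda UV^T,\qquad\xi=r^{-1/2}\widehat U\widehat V^T, \tag{7}$$

where the columns of $\widehat U,\widehat V$ are the $r$ leading pairs of singular vectors of $C$. Thus $\|\xi\|_2=1$, and all nonzero singular values of $\xi$ equal $\delta^2$.

The next lemma is a quantitative form of the known formula for outlying singular values [3]. Its lower bound uses a block reduction of the kind employed in [4].

**Lemma 2** *With probability $1-o(1)$, we have $\|U\|,\|V\|\le2$ and*

$$\sigma_{r+1}(C)\le\|W\|\le2+\tfrac18\delta^2,\qquad2+\tfrac78\delta^2\le\sigma_r(C)\le\sigma_1(C)\le2+\tfrac98\delta^2. \tag{8}$$

*Proof* Put $\tau=d^{-1/4}$, so that $\tau=o(\delta^2)$. The estimates below hold simultaneously with probability $1-o(1)$. Matrix errors are measured in the spectral norm.

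Let $U_0,V_0$ be the orthonormal polar factors of $U,V$. By fact 1,

$$U=U_0+O(\tau),\qquad V=V_0+O(\tau),\qquad\|W\|\le2+O(\tau).$$

Also $\sigma_{r+1}(C)\le\|W\|$, because $C-W$ has rank at most $r$. Since $\lambda+\lambda^{-1}=2+\delta^2/(1+\delta)$, it suffices to show that the $r$ leading singular values of $C'=W+\lambda U_0V_0^T$ equal $\lambda+\lambda^{-1}+O(\tau)$. We condition on $U_0,V_0$.

*Upper bound.* By fact 2, with independent $g,g'\sim\mathcal N(0,I/d)$,

$$\mathbf E\|C'\|\le\mathbf E\max_{\|y\|_2=\|w\|_2=1}\Big\{g^Ty+g'^Tw+\frac\lambda2\big(\|U_0^Ty\|_2^2+\|V_0^Tw\|_2^2\big)\Big\}.$$

Put $\beta=\|U_0^Ty\|_2$. Then

$$g^Ty\le\sqrt{1-\beta^2}+\|U_0^Tg\|_2+\big|\|g\|_2-1\big|,$$

and the last two terms have expectation $O(\tau)$. Moreover, $\sqrt{1-\beta^2}+\lambda\beta^2/2\le(\lambda+\lambda^{-1})/2$. The same estimates hold for $w$. By Gaussian concentration, $\|C'\|\le\lambda+\lambda^{-1}+O(\tau)$.

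*Lower bound.* Let $\ell=\lceil\delta^{-1}\ln d\rceil$, so that $\ell r=o(\sqrt d)$. For $0\le i\le\ell$, project $WV_i$ onto the orthogonal complement of the columns of $U_0,\dots,U_i$, and let $U_{i+1}$ be the orthonormal polar factor of the result. Define $V_{i+1}$ from $W^TU_i$ in the same way.

Given the products $WV_j$ and $W^TU_j$ for $j<i$, the matrices $U_i,V_i$ are determined. The block of $W$ between the orthogonal complements of $V_0,\dots,V_{i-1}$ and of $U_0,\dots,U_{i-1}$ still has independent $\mathcal N(0,1/d)$ entries. Fact 1 therefore gives

$$U_i^TWV_i=O(\tau),\qquad U_{i+1}^TWV_i=I+O(\tau),\qquad U_i^TWV_{i+1}=I+O(\tau).$$

By construction, $U_i^TWV_j=0$ for $|i-j|>1$.

Choose $c_i>0$ proportional to $\lambda^{-i}$, $0\le i\le\ell$, with $\sum c_i^2=1$. Both $\widetilde U=\sum c_iU_i$ and $\widetilde V=\sum c_iV_i$ have orthonormal columns. Since $\lambda^{-2\ell}\le1/d$,

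$$\widetilde U^TC'\widetilde V=\Big(\lambda c_0^2+2\sum_{i<\ell}c_ic_{i+1}\Big)I+O(\tau)=(\lambda+\lambda^{-1})I+O(\tau).$$

This gives the required lower bound on $\sigma_r(C')$. □

A *probing of $C$* is an adaptive procedure that at step $t$ selects vectors $u_t,v_t$ and observes $C^Tu_t$ and $Cv_t$. Each of the two sequences of vectors is required to be orthonormal. Let $P_t,Q_t$ be the projectors onto the spans of their first $t$ members. A probing is then an observation scheme with

$$\Pi_tM=M-(I-P_t)M(I-Q_t).$$

Products with arbitrary vectors can be obtained by orthogonalization. We allow randomization independent of $(W,U,V)$, and we condition on it in the proofs.

Following [20], we measure progress by a determinant. Set

$$K_t=U^TP_tU+V^TQ_tV,\qquad\omega=10\delta^{-2}d^{-1/2}.$$

**Lemma 3** *For large $d$, every probing with $T\le\sqrt d$ steps satisfies, with probability at least $1-e^{-\sqrt d/2}$,*

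$$\ln\det(I+K_T/\omega)\le10\delta T. \tag{9}$$

*Proof* Fix a unit vector $e\in\mathbf R^r$ and condition on $V$ and $U(I-ee^T)$. Lemma 1 applies with

$$Z=\sqrt d\,C,\qquad\theta=\sqrt d\,Ue,\qquad L\theta=\lambda\theta(Ve)^T.$$

Since $\|\Pi_tM\|_2^2\le\|MQ_t\|_2^2+\|P_tM\|_2^2$, we have

$$\|\Pi_tL\|_2^2\le\lambda^2\big(d\|Q_tVe\|_2^2+t\|Ve\|_2^2\big).$$

Take $\eta=\delta$ and $h=\sqrt d$, and note that $\lambda^4\le1+5\delta$. If $\|V\|\le2$, then (6) yields

$$\|P_{t+1}Ue\|_2^2\le(1+5\delta)\|Q_tVe\|_2^2+21\delta^{-1}d^{-1/2}.$$

The same inequality holds with $(U,P)$ and $(V,Q)$ interchanged.

Apply both inequalities to all $e$ in a $(1/d)$-net of the unit sphere with at most $(3d)^r$ points. By fact 1, the probability that one of them fails, or that $\max(\|U\|,\|V\|)>2$, is at most

$$2(3d)^r(T+1)e^{-\sqrt d}+4e^{-d/8}\le e^{-\sqrt d/2}.$$

Outside this event $\|K_t\|\le8$, so passing from the net to the sphere adds an error $O(1/d)$. Thus $K_{t+1}\preceq(1+5\delta)K_t+50\delta^{-1}d^{-1/2}I$, which is the same as

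$$K_{t+1}+\omega I\preceq(1+5\delta)(K_t+\omega I).$$

The matrix $K_{t+1}-K_t$ is positive semidefinite of rank at most two. Hence the eigenvalues of $(K_t+\omega I)^{-1}(K_{t+1}+\omega I)$ lie in $[1,1+5\delta]$, and at most two of them differ from $1$. Multiplying determinants and using $K_0=0$ proves (9). □

We now show that a short probing cannot produce even a fairly large subspace of matrices that correlates with $\xi$.

**Proposition 2** *Fix $\alpha\in(0,1)$. Suppose a probing of $C$ makes*

$$T\le\frac{\alpha^2}{800}\,\delta^{-5}\ln d \tag{10}$$

*steps and then outputs a subspace $\mathcal X\subset\mathbf R^{d\times d}$ of dimension at most $\sqrt d/4$. Then $\|P_{\mathcal X}\xi\|_2<2\alpha$ with probability $1-o(1)$, uniformly over such probings.*

*Proof* We may assume that the output is an orthonormal basis $x_1,\dots,x_k$ with $k=\lfloor\sqrt d/4\rfloor$. Fix a $(1/2)$-net of the unit sphere of $\mathbf R^k$ with at most $5^k$ points. Choose an even integer $m=O_\alpha(\delta^{-1})$ such that

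$$\tfrac18\alpha^2\sinh^2(m\delta/2)>1. \tag{11}$$

For each point $c$ of the net, continue the probing as follows. Form $x=\sum c_ix_i$. Let $S$ be the span of the left singular vectors of $x$ with singular values at least $\alpha/(2\sqrt r)$. Since $\|x\|_2=1$, we have $\dim S\le4r/\alpha^2$. With at most $(m+1)\dim S$ further steps, include all the spaces $(CC^T)^jS$, $0\le j\le m/2$, in the span of the vectors $u_t$. The continued probing has

$$T'=T+O_\alpha(\delta^{-5})\le\sqrt d$$

steps.

Since $5^ke^{-\sqrt d/2}=o(1)$, with probability $1-o(1)$ the conclusion of Lemma 2 holds and all these continuations satisfy (9). Assume this is so, and suppose that $\|P_{\mathcal X}\xi\|_2\ge2\alpha$. Then $\langle x,\xi\rangle\ge\alpha$ for some point of the net. We derive a contradiction for the corresponding continuation.

The trace norm of $\xi$ is $\sqrt r$, and $\|x-P_Sx\|\le\alpha/(2\sqrt r)$. Therefore

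$$\alpha/2\le\langle P_Sx,\xi\rangle\le r^{-1/2}\|P_S\widehat U\|_2.$$

The $r$ eigenvalues of $\widehat U^TP_S\widehat U$ thus lie in $[0,1]$ and have sum at least $\alpha^2r/4$. So at least $\alpha^2r/8$ of them are at least $\alpha^2/8$. Equivalently, there is a subspace $S'\subset S$ with

$$\dim S'\ge\alpha^2r/8,\qquad\|\widehat U^Ty\|_2^2\ge\alpha^2/8\quad\text{for all unit }y\in S'.$$

Let $\Psi_m$ be the Chebyshev polynomial of the second kind of degree $m$. It is even. The function $(s^2-1)\Psi_m(s)^2$ is at least $-1$ for all real $s$, and it equals $\sinh^2((m+1)\varphi)$ at $s=\cosh\varphi$.

Put $\rho=2+\delta^2/4$. By (8), $\sigma_r(C)/\rho\ge\cosh(\delta/2)$. For a unit vector $y\in S'$, define $y'=\Psi_m\big((CC^T)^{1/2}/\rho\big)y$. Then $y'$ lies in the range of $P_{T'}$, and (11) gives

$$\rho^{-2}\|C^Ty'\|_2^2-\|y'\|_2^2\ge\tfrac18\alpha^2\sinh^2(m\delta/2)-1>0.$$

In particular, the linear map $y\mapsto y'$ is injective on $S'$. Furthermore,

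$$\rho\|y'\|_2<\|C^Ty'\|_2\le(2+\delta^2/8)\|y'\|_2+2\lambda\|U^Ty'\|_2,$$

so that $\|U^Ty'\|_2\ge(\delta^2/18)\|y'\|_2$.

It follows that $K_{T'}$ has at least $\alpha^2r/8$ eigenvalues that are at least $\delta^4/324$. Since $\delta^4/\omega\ge d^{1/4}/10$, for large $d$ we obtain

$$\ln\det(I+K_{T'}/\omega)\ge\frac{\alpha^2}{40}\,r\ln d.$$

On the other hand, (9) and (10) bound this quantity by $\frac{\alpha^2}{80}r\ln d+O_\alpha(r)$. This is a contradiction for large $d$. □

### 3.3 A tensor with one hidden spike

Fix $\kappa\ge1$ and a unit vector $\xi\in\mathbf R^N$. Let $a,b\in\mathbf R^N$ and $H\in\mathbf R^{N\times N\times N}$ have independent $\mathcal N(0,1/N)$ entries. Define

$$\mathcal T_s=H+s\kappa\,\xi\otimes a\otimes b,\qquad s\in\{0,1\}. \tag{12}$$

A *probing of $\mathcal T_s$* maintains three subspaces of $\mathbf R^N$, initially zero, with projectors $E_t,P_t,Q_t$. At each step it adaptively enlarges each subspace by at most one dimension. It then observes all contractions of $\mathcal T_s$ in which two of the three arguments lie in the respective subspaces. This is an observation scheme with

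$$\Pi_t=E_t\otimes P_t\otimes I+E_t\otimes I\otimes Q_t+I\otimes P_t\otimes Q_t-2E_t\otimes P_t\otimes Q_t. \tag{13}$$

For large $\kappa$, the matrix $\mathcal T_1(\xi,\cdot,\cdot)$ has a much larger norm than $\mathcal T_0(\xi,\cdot,\cdot)$. The next proposition shows that the two tensors nevertheless cannot be distinguished as long as the first subspace has small correlation with $\xi$. Second moment arguments for spiked tensors appear in [16]. Here we use a truncated version adapted to the observation scheme.

**Proposition 3** *Suppose a probing has $T\le N^{1/4}$ steps and always satisfies $\|E_T\xi\|_2\le1/(4\kappa)$. Then the laws of its observations for $s=0$ and $s=1$ are at total variation distance $o(1)$ as $N\to\infty$. For fixed $\kappa$, this holds uniformly in $\xi$ and in the probing.*

*Proof* Put $Z=\sqrt N\,\mathcal T_s$. First let $s=1$ and condition on $b$. Apply Lemma 1 with $\theta=\sqrt N a$, $L\theta=\kappa\,\xi\otimes\theta\otimes b$, $\eta=1$ and $h=N^{1/4}$. By (13),

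$$\|\Pi_tL\|_2^2\le\kappa^2\big(N\|E_t\xi\|_2^2\|Q_tb\|_2^2+2t\|b\|_2^2\big).$$

The same argument applies with $a$ and $b$ interchanged. So, with probability $1-o(1)$, for all $t<T$,

$$\|P_{t+1}a\|_2^2\le\tfrac14\|Q_tb\|_2^2+O_\kappa(N^{-3/4}),\qquad\|Q_{t+1}b\|_2^2\le\tfrac14\|P_ta\|_2^2+O_\kappa(N^{-3/4}).$$

Put $\gamma=N^{-2/3}$. By induction on $t$, the event

$$\mathcal G_{a,b}=\{\|P_Ta\|_2^2\le\gamma,\ \|Q_Tb\|_2^2\le\gamma\}$$

has probability $1-o(1)$ when $s=1$.

Let $\mu=\kappa\sqrt N\,\xi\otimes a\otimes b$, and let $\mathbf E_0$ denote expectation over the observations for $s=0$. By (5), the likelihood ratio of the two laws is $\Lambda=\mathbf E_{a,b}\Lambda_\mu$. Define

$$\widetilde\Lambda=\mathbf E_{a,b}\big[\Lambda_\mu\mathbf 1_{\mathcal G_{a,b}}\big].$$

Then $0\le\widetilde\Lambda\le\Lambda$ and $\mathbf E_0\widetilde\Lambda=1-o(1)$.

Let $(a',b',\mu')$ be an independent copy of $(a,b,\mu)$. We have

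$$\Lambda_\mu\Lambda_{\mu'}=\Lambda_{\mu+\mu'}\exp\langle\Pi_T\mu,\mu'\rangle,\qquad\mathbf E_0\Lambda_{\mu+\mu'}=1.$$

On $\mathcal G_{a,b}\cap\mathcal G_{a',b'}$, both $|a^TP_Ta'|$ and $|b^TQ_Tb'|$ are at most $\gamma$. There (13) gives

$$\langle\Pi_T\mu,\mu'\rangle\le\kappa^2N\big(\gamma|a^Ta'|+\gamma|b^Tb'|+\gamma^2\big).$$

The right-hand side does not depend on the observations. Hence

$$\mathbf E_0\widetilde\Lambda^2\le e^{\kappa^2N^{-1/3}}\Big(\mathbf E\,e^{\kappa^2N^{1/3}|a^Ta'|}\Big)^2.$$

For $N\ge2$ we have $\mathbf Ee^{\sqrt N|a^Ta'|}\le2(1-1/N)^{-N/2}\le4$. By Jensen's inequality, for large $N$ the expectation in parentheses is at most $4^{\kappa^2N^{-1/6}}$. Thus $\mathbf E_0\widetilde\Lambda^2\le1+o(1)$, and so $\mathbf E_0|\widetilde\Lambda-1|=o(1)$. Since also $\mathbf E_0(\Lambda-\widetilde\Lambda)=o(1)$, we conclude that $\mathbf E_0|\Lambda-1|=o(1)$. □

## 4 Using the information bounds

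### 4.1 Eigenvalue minimization over a ball

We allow the domain to be any convex set comparable to the ball, since this will be needed in Sect. 4.2.

**Theorem 1** *For every $R\ge1$ there is $c=c(R)>0$ with the following property. Let $0<\epsilon\le c$, $n\ge\epsilon^{-24}$ and $N=\lfloor\sqrt n/2\rfloor^2$. Let $X\subset\mathbf R^N$ be convex and compact, with $B\subset X\subset RB$.*

(i) *Every matrix-free method that estimates $\mathrm{Opt}$ within $\epsilon$ on the class* (1)–(2) *has complexity at least $c\,\epsilon^{-5/2}\ln n$.*

(ii) *The same bound holds for finding an $\epsilon$-solution, even on a subclass in which $A_1,\dots,A_N$ are fixed and known to the method.*

*Proof* Set $r=\lfloor(300\epsilon)^{-2}\rfloor$ and $d=\lfloor\sqrt n/2\rfloor$. If $c$ is small enough, then $r\ge10^4$, $d\ge r^6$, and $d$ is as large as we need. Moreover,

$$\delta^2\ge300\epsilon,\qquad\delta^{-5}\ln d=\Theta(\epsilon^{-5/2}\ln n). \tag{14}$$

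*The instances.* Identify $\mathbf R^N$ with $\mathbf R^{d\times d}$ and put $\kappa=64R$. Draw $C$ and $\xi$ as in (7). Using this $\xi$ and fresh $a,b,H$, form $\mathcal T_s$ as in (12). Define

$$M_s[x]=\begin{bmatrix}C-x&0\\0&\frac1{2R}\mathcal T_s(x,\cdot,\cdot)\end{bmatrix},\qquad A^s[x]=\frac1{50}\begin{bmatrix}0&M_s[x]\\M_s[x]^T&0\end{bmatrix}. \tag{15}$$

The order of $A^s[x]$ is $2d+2d^2\le n$, and we pad it with zeros to order $n$. Then $\lambda_{\max}(A^s[x])=\|M_s[x]\|/50$. Let $\mathrm{Opt}_s$ be the corresponding optimal value.

By fact 2, the expected maximum of $H(x,y,w)$ over unit vectors is at most $3$. By concentration and Lemma 2, with probability $1-o(1)$ we have (8) together with

$$\|H(x,\cdot,\cdot)\|\le4\|x\|_2\quad\forall x,\qquad\tfrac34\le\|a\|_2\|b\|_2\le\tfrac54. \tag{16}$$

On this event $\|C\|\le3$, and the homogeneous part of $M_s[x]$ has norm at most $42\|x\|_2$. Hence both instances satisfy (2).

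*The optimal values differ.* Assume (8) and (16). Subtracting $\xi$ from $C$ lowers each of its $r$ leading singular values by $\delta^2$. Thus $\|C-\xi\|\le2+\delta^2/8$. The second block of $M_0[\xi]$ has norm at most $2$, so

$$50\,\mathrm{Opt}_0\le2+\tfrac18\delta^2. \tag{17}$$

For every $x$,

$$\|C-x\|\ge\frac1r\mathrm{Tr}\big(\widehat U^T(C-x)\widehat V\big)\ge2+\delta^2\big(\tfrac78-\langle\xi,x\rangle\big). \tag{18}$$

Now let $s=1$ and $x\in X$. If $\langle\xi,x\rangle\le1/4$, then (18) gives $\|M_1[x]\|\ge2+5\delta^2/8$. If $\langle\xi,x\rangle>1/4$, the second block of $M_1[x]$ has norm at least

$$\frac1{2R}\Big(\frac\kappa4\cdot\frac34-4R\Big)=4.$$

Combining the two cases with (17) and (14), we get

$$50\,\mathrm{Opt}_1\ge2+\tfrac58\delta^2,\qquad\mathrm{Opt}_1-\mathrm{Opt}_0\ge\delta^2/100\ge3\epsilon.$$

Comparing the output of a method as in (i) with the threshold $(2+3\delta^2/8)/50$ therefore identifies $s$ with probability at least $2/3-o(1)$, for each value of $s$.

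*Simulating the calls.* Put $\alpha=1/(8\kappa)$. Suppose the method makes $T_0<c\,\epsilon^{-5/2}\ln n$ calls. On data violating (2), we simply halt it after $T_0$ calls. By (14), for small $c$ the number $T=2T_0$ satisfies (10). It also satisfies $T\le\sqrt d/4\le N^{1/4}$.

Consider a call $(x_0,x,u,v)$, and split $u,v$ according to the blocks in (15). Two steps of a probing of $C$ incorporate their components that belong to the block $C-x$. Two steps of a probing of $\mathcal T_s$ incorporate the components that belong to the other block, and add $x$ to the first subspace. The resulting observations determine both answers in (4). So the method is simulated by two interleaved probings with $T$ steps each, and $E_T$ projects onto the span of the queried vectors $x$.

*The instances are indistinguishable.* For $s=0$, the tensor $\mathcal T_0=H$ is independent of $(W,U,V)$. We may regard it as part of the method's own randomness. Proposition 2 then gives

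$$\|E_T\xi\|_2<2\alpha=\frac1{4\kappa}\qquad\text{with probability }1-o(1). \tag{19}$$

For either value of $s$, consider a modified run that is stopped just before any step that would make $\|E_t\xi\|_2>1/(4\kappa)$. After stopping, all subspaces stay fixed.

Condition on $C$ and on the method's random choices. Then $\xi$ is fixed, and the modified run is a probing of $\mathcal T_s$ to which Proposition 3 applies. Its observations determine whether it was stopped. If it was not, they also determine the method's output.

Averaging over the conditioning, the laws of this outcome for $s=0$ and $s=1$ are at total variation distance $o(1)$. By (19), stopping has probability $o(1)$ for $s=0$, and hence also for $s=1$. Therefore the outputs of the unmodified method on the two instances are at total variation distance $o(1)$. For large $d$ this contradicts the success probability $2/3-o(1)$ obtained above, and (i) is proved.

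*Finding a solution.* For (ii), replace the second block of $M_s[x]$ by zero. Then $A_1,\dots,A_N$ are fixed, and only $C$ is unknown. If (8) holds, an $\epsilon$-solution satisfies

$$\|C-x\|\le2+\tfrac18\delta^2+50\epsilon\le2+\tfrac7{24}\delta^2.$$

By (18), $\langle\xi,x\rangle>1/2$. Since $\|x\|_2\le R$, the line $\mathcal X$ spanned by $x$ satisfies $\|P_{\mathcal X}\xi\|_2>1/(2R)>2\alpha$. By Proposition 2, a method with $T_0$ calls achieves this with probability $o(1)$. □

Taking $R=1$ and recalling Proposition 1, we obtain the announced result.

**Corollary 1** *For sufficiently small $\epsilon$ and $n\ge\epsilon^{-24}$, consider the class* (1)–(2) *with $X=B$ and $N\le n$. The optimal complexity of estimating $\mathrm{Opt}$ within $\epsilon$ is $\Theta(\epsilon^{-5/2}\ln n)$, and so is that of finding an $\epsilon$-solution.*

### 4.2 Other domains

The saddle point problems in [15] also involve boxes and sets of positive semidefinite matrices of bounded trace. Theorem 1 transfers to any domain that has an almost Euclidean linear image of dimension $N$.

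**Corollary 2** *Consider* (1) *in one of the following settings, with the indicated norm replacing $\|x\|_2$ in* (2):

(a) *$X$ is the unit $\ell_p$-ball in $\mathbf R^m$, for a fixed $p\in(1,2)$, with the norm $\|x\|_p$;*

(b) *$X=\{x\in\mathbf R^m:\|x\|_\infty\le m^{-1/2}\}$, with the norm $\|x\|_2$;*

(c) *$X$ is the spectrahedron of $m\times m$ matrices $x\succeq0$ with $\mathrm{Tr}\,x\le1$, with the trace norm.*

*For sufficiently small $\epsilon$ and $n\ge\epsilon^{-24}$, there is $m=n^{O(1)}$ for which both tasks require $\Omega(\epsilon^{-5/2}\ln n)$ calls. The bound is tight up to a constant factor in cases* (a) *and* (b)*, and up to a factor $O(\ln m)$ in case* (c)*. In case* (a) *all constants depend on $p$.*

*Proof* Let $N$ be as in Theorem 1. Suppose there is a linear map $\pi$ into Euclidean $\mathbf R^N$, of norm at most a constant $R\ge1$, such that $\pi(X)\supset B$. Then $B\subset\pi(X)\subset RB$. If $A[\cdot]$ satisfies (2), the family $A[\pi x]/R$ is normalized, and each call for it can be answered by one call for $A[\cdot]$. Theorem 1, applied to $\pi(X)$ with accuracy $R\epsilon$, then gives the lower bound. It remains to construct $\pi$.

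(a) Let $q=p/(p-1)$. By [9], for some $m=O_p(N^{q/2})$ there is a linear map $\iota:\mathbf R^N\to\mathbf R^m$ with $\|y\|_2\le\|\iota y\|_q\le2\|y\|_2$. Take $\pi=\iota^T$. The support function of $\pi(X)$ is $\|\iota y\|_q$, so $R=2$ works.

(b) By Kashin's theorem [12], there are an absolute constant $R$ and a linear isometry $\iota:\mathbf R^N\to\mathbf R^{2N}$ with $R\|\iota y\|_1\ge\sqrt{2N}\|y\|_2$. Take $m=2N$ and $\pi=R\iota^T$.

(c) Take $m=N+1$, index rows and columns from $0$, and set $\pi x=2(x_{0i})_{i=1}^N$. For $y\perp e_0$ we have $\|e_0y^T+ye_0^T\|=\|y\|_2$, so $\pi$ has norm at most $1$. Every $y\in B$ is the image of $(e_0+y)(e_0+y)^T/2\in X$.

For the upper bounds, replace the projected steps in Proposition 1 by mirror descent with the standard distance-generating functions [17, 18]. The numbers of steps in the three cases are $O_p(\epsilon^{-2})$, $O(\epsilon^{-2})$ and $O(\epsilon^{-2}\ln m)$. □

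## 5 Concluding remarks

**The cost of a Mirror-Prox step.** In the range of Corollary 1, consider any matrix-free implementation of a method with $O(\epsilon^{-1}\sqrt{\ln n})$ steps. In the worst case it must spend $\Omega(\epsilon^{-3/2}\sqrt{\ln n})$ products per step on average. Up to logarithms, this is the work of $1/\epsilon$ Lanczos runs. Sketching, warm starts and reuse of Krylov spaces all fall within the model, so they cannot remove this cost. A worst-case improvement requires either a smaller class of problems or additional access to the data. The sparsity patterns exploited in [15] provide both.

**Limitations.** The exponent $24$ has not been optimized. Some restriction of this kind is necessary, because $O(n)$ calls suffice for an exact Mirror-Prox step, and this beats (3) for small $n$. We do not determine the complexity for intermediate $n$ or for a small number of variables. The argument also does not cover simplices of polynomial dimension, which lack almost Euclidean images of the required dimension. Finally, the bounds concern oracle calls on a general class of problems. They are not running-time lower bounds for the Lovász capacity or MAXCUT problems.
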